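\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myproperty}{Property}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lam}{\bm{\Lambda}}

\title{Lower Bounds on Transient Error and Convergence Verification\\ of Belief Propagation for Pairwise Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (BP) lets the agents of a network estimate their own variables from observations shared with their neighbors. For this pairwise linear Gaussian model, Du, Ma, Wu, Kar and Moura reduced the convergence of the message means to a spectral condition $\rho(\mb Q)<1$. We show that this condition can be turned neither into a useful error bound nor into a cheap distributed test. This holds already for $M$ agents with two-dimensional variables, at most three neighbors each, and coefficients from a fixed finite list. First, we construct models with $\rho(\mb Q)=0$ on which the mean squared error of BP rises to $e^{\Omega(M)}$ from every initialization before it converges. Second, any deterministic test that accepts when $\rho(\mb Q)=0$ and rejects when $\rho(\mb Q)\ge 1.01$ needs $\Omega(M\log M)$ bits per link, even on networks of logarithmic diameter and with the help of a prover. This is the cost of sending the whole model to every agent. Both orders are optimal. Randomized tests need $\Omega(M)$ bits per link, even under a constant spectral gap.
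\end{abstract}

\section{Introduction}

Gaussian belief propagation (BP) computes posterior means by exchanging messages between neighboring agents. Its applications include power system state estimation \cite{Hu} and clock synchronization \cite{Clock}. Often each observation is a noisy linear function of the variables of two neighbors. Du, Ma, Wu, Kar and Moura \cite{Pairwise} call this the pairwise linear Gaussian model. They show that the message information matrices always converge, and that the message means converge from every initial value if and only if a matrix $\mb Q$ built from the limits has spectral radius $\rho(\mb Q)<1$.

This condition always holds for scalar variables \cite{MVR,Journal,LiWu} and for networks with a single loop \cite{Journal}. It is not automatic for vector-valued Gaussian BP: a numerical example with $\rho(\mb Q)\approx1.002$ is reported in \cite{Cheng}. (See \cite{Watanabe} for instability in scalar Markov random fields.) For a distributed check, \cite{Pairwise} refers to \cite{Verify}, where each agent bounds the norm of its own block of $\mb Q$. A related local test, with a convergence rate, is given in \cite{Marelli}. These tests are only sufficient. Two questions therefore remain: whether $\rho(\mb Q)$ controls the error at finite times, and whether the agents can check the exact condition without collecting the model. We know of no earlier lower bound for either question.

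In this paper we answer both in the negative, for networks of $M$ agents with dimension two and degree at most three. Theorem~\ref{thm:transient} gives models with $\rho(\mb Q)=0$ whose transient error is $e^{\Theta(M)}$, the largest possible order. It also shows that a perturbation of size $e^{-\Omega(M)}$ can move $\rho(\mb Q)$ from $0$ to $1.01$ or more. Theorem~\ref{thm:verify} shows that verification costs $\Theta(M\log M)$ bits per link, and $\Omega(M)$ bits with randomization. The posterior information matrices of all these models have uniformly bounded condition numbers, so the estimation problem itself is easy. The main tool is a network of $70$ agents that amplifies the message means passing through it and reflects none of them.

Note that several ingredients come from other fields. Transient growth and eigenvalue sensitivity are classical for general nonnormal matrices \cite{TE}; the difficulty here is to produce them with symmetric couplings and positive definite local factors. The description of linearized BP by non-backtracking walks appears in \cite{WF}. The amplifier borrows the cancellation of reflections in balanced microwave amplifiers \cite{Pozar}, and its cells resemble the gratings of \cite{Lin}, which reflect on one side only. Two-party simulation and the gluing of accepted instances are standard in distributed verification \cite{DasSarma,KKP,GS}. The randomized bound uses the hardness of high-precision inner products in fixed dimension, known from \cite{HHL,Ghadiri}; we prove the version that we need.

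\section{Computation Model}

Let $M$ agents form a connected simple graph, and let $\N(i)$ be the set of neighbors of agent $i$. As in \cite{Pairwise}, each link carries an observation
\begin{equation}\label{model}
\mb y_{i,j}=\mb A_{j,i}\mb x_i+\mb A_{i,j}\mb x_j+\mb z_{i,j}.
\end{equation}
The coefficient matrices have full column rank. The vectors $\mb x_i$ and $\mb z_{i,j}$ are independent centered Gaussians with covariances $\mb W_i\succ\mb0$ and $\mb R_{i,j}\succ\mb0$. In stacked notation, the optimal estimate is
$\hat{\mb x}=(\mb W^{-1}+\mb A^T\mb R^{-1}\mb A)^{-1}\mb A^T\mb R^{-1}\mb y$.

We call the end of link $\{i,j\}$ at agent $i$ the \emph{port} $(i,j)$. The message arriving there has information matrix $\mb J_{ij}$ and information vector $\mb h_{ij}$. Written in these parameters, synchronous BP \cite{Journal} first computes the variable-to-factor covariance and mean
\begin{equation}\label{v2f}
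\mb C^{(\ell)}_{j\to i}=\Big[\mb W_j^{-1}+\sum_{k\in\N(j)\setminus i}\mb J^{(\ell-1)}_{jk}\Big]^{-1},\qquad
\mb v^{(\ell)}_{j\to i}=\mb C^{(\ell)}_{j\to i}\sum_{k\in\N(j)\setminus i}\mb h^{(\ell-1)}_{jk}.
\end{equation}
With $\mb K^{(\ell)}_{ij}=\mb A_{j,i}^T[\mb R_{i,j}+\mb A_{i,j}\mb C^{(\ell)}_{j\to i}\mb A_{i,j}^T]^{-1}$, it then computes
\begin{equation}\label{f2v}
\mb J^{(\ell)}_{ij}=\mb K^{(\ell)}_{ij}\mb A_{j,i},\qquad
\mb h^{(\ell)}_{ij}=\mb K^{(\ell)}_{ij}\big(\mb y_{i,j}-\mb A_{i,j}\mb v^{(\ell)}_{j\to i}\big).
\end{equation}
The belief has covariance $\mb P_i^{(\ell)}=[\mb W_i^{-1}+\sum_j\mb J^{(\ell)}_{ij}]^{-1}$ and mean $\bm\mu_i^{(\ell)}=\mb P_i^{(\ell)}\sum_j\mb h^{(\ell)}_{ij}$. An \emph{initialization} is any choice of $\mb J^{(0)}_{ij}\succeq\mb0$ and $\mb h^{(0)}_{ij}$, possibly random, that is independent of $\mb y$.

The information matrices do not depend on $\mb y$, and they converge to the unique positive semidefinite fixed point $\mb J^*$ of their recursion \cite{Pairwise,Journal}. Eliminating $\mb v$ gives
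\begin{equation}\label{hrec}
\mb h^{(\ell)}=-\mb H_\ell\mb h^{(\ell-1)}+\mb K_\ell\mb y,
\end{equation}
and we write $\mb H=\lim_\ell\mb H_\ell$. Eliminating $\mb h$ at $\mb J^*$ gives the recursion $\mb v^{(\ell)}=-\mb Q\mb v^{(\ell-1)}+\mb b$ of \cite{Pairwise}. The matrices $\mb H$ and $\mb Q$ are products of the same two factors in opposite orders, so $\rho(\mb H)=\rho(\mb Q)$.

We call a model \emph{bounded} if all degrees are at most three, $\mb x_i\in\mathbb R^2$, $\mb y_{i,j}\in\mathbb R^5$, and the singular values of all $\mb W_i$, $\mb R_{i,j}$ and $\mb A_{i,j}$ lie in $[10^{-4},10^4]$. The condition number of $\mb W^{-1}+\mb A^T\mb R^{-1}\mb A$ is then at most an absolute constant. Gradient descent thus computes $\hat{\mb x}$ to relative accuracy $\delta$ in $O(\log(1/\delta))$ rounds, whatever the value of $M$.

In a \emph{distributed test}, agent $i$ knows $M$, its own label, the labels of its neighbors, $\mb W_i$, and the coefficients and noise covariances of its links. We also give it the limits $\mb J^*$ on these links for free. Local computation is unrestricted. In each synchronous round, every agent sends a bit string of fixed length to each neighbor. The \emph{cost} $B$ is this length times the number of rounds, both of which depend only on $M$. The test accepts a model if all agents accept. In a test \emph{with advice}, each agent also receives an arbitrary string from a prover, and a model is accepted if some advice makes all agents accept. This covers deterministic tests, and also proof labeling schemes \cite{KKP} with labels of $B$ bits.

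Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and matrix norms are spectral norms.

\section{Convergence Analysis}

The obstacle to constructing examples is that $\mb Q$ depends on the model through the implicit fixed point $\mb J^*$. We avoid it by choosing the mean update first and then building a model around it. To pass from the limit $\mb H$ to the actual recursion (\ref{hrec}), we need the geometric convergence known from \cite{Pairwise,Marelli}, with constants independent of $M$ and of the initialization.

\begin{myproperty}\label{P:rate}
There is an absolute constant $\tau<1$ such that, for every bounded model, every initialization and every $\ell\ge1$,
\[
\|\mb H_\ell\|,\ \|\mb K_\ell\|\le C,\qquad c\I\preceq\mb P_i^{(\ell)}\preceq C\I,\qquad \|\mb H_\ell-\mb H\|\le C\tau^\ell .
\]
\end{myproperty}

\begin{proof}
Write $\mb J^{(\ell)}=\mathcal G(\mb J^{(\ell-1)})$. Since $\mb0\prec\mb C^{(\ell)}_{j\to i}\preceq\mb W_j$, we have $c\I\preceq\mathcal G(\mb J)\preceq C\I$ for all $\mb J\succeq\mb0$, and the first two assertions follow. In particular, $\mathcal G(\mb 0)\succeq(1-\tau)\mb J^*$ for an absolute $\tau\in(0,1)$. The formula
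\[
\mb x^T\mathcal G(\mb J)_{ij}\mb x=\min_{\mb x'}\Big\{\big\|\mb R_{i,j}^{-1/2}(\mb A_{j,i}\mb x+\mb A_{i,j}\mb x')\big\|^2+\mb x'^T\Big(\mb W_j^{-1}+\sum_{k\ne i}\mb J_{jk}\Big)\mb x'\Big\}
\]
shows that $\mathcal G$ is monotone and concave. Concavity along the ray through $\mb J^*$ gives
\[
\mathcal G((1-s)\mb J^*)\succeq(1-\tau s)\mb J^*\quad(0\le s\le1),\qquad
\mathcal G((1+s)\mb J^*)\preceq(1+\tau s)\mb J^*\quad(s\ge0).
\]
As $\mb0\preceq\mb J^{(1)}\preceq C\mb J^*$, induction yields $\|\mb J_{ij}^{(\ell)}-\mb J_{ij}^*\|\le C\tau^\ell$ for $\ell\geq 1$. Finally, the blocks of $\mb H_\ell$ are bounded, uniformly Lipschitz functions of $\mb J^{(\ell-1)}\succeq\mb0$, and each block row and column has at most two nonzero blocks.
\end{proof}

\subsection{Models with a prescribed mean update}

A \emph{circuit} is a simple graph in which a vertex may have \emph{free} ports besides the ports of its links, with at most three ports in all. Each port $p$ has a \emph{level} $\lambda_p\in\{2^{-1/2},1,2^{1/2}\}$, and the two ports of a link have reciprocal levels. Each vertex $i$ carries a real symmetric matrix $\mb S_i$ with zero diagonal, indexed by its ports. With $\Lam_i$ the diagonal matrix of its levels, we require
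\begin{equation}\label{adm}
-\Lam_i^{-1}\preceq\mb S_i\preceq\Lam_i,\qquad \operatorname{rank}(\mb S_i+\Lam_i^{-1})\le2 .
\end{equation}
Let $\mb S$ and $\Lam$ be the block diagonal matrices with these blocks. Let $\mb F$ exchange the two ports of every link and vanish on free ports. A circuit is \emph{closed} if it is connected and has no free port.

We turn a closed circuit into a model as follows. Fix
\[
\theta=0.995,\qquad \varepsilon=1/2000,\qquad \tilde{\mb S}=\Lam^{-1/2}\mb S\Lam^{-1/2}.
\]
By (\ref{adm}), the matrix $\theta(\tilde{\mb S}_i+\Lam_i^{-2})$ is the Gram matrix of some vectors $\mb u_{ij}\in\mathbb R^2$, $j\in\N(i)$. We fix one such choice for each pair $(\mb S_i,\Lam_i)$. The numbers $a_{ij}=\|\mb u_{ij}\|^2=\theta/\lambda_{ij}^2$ satisfy $a_{ij}<2$ and $a_{ij}a_{ji}=\theta^2$. Define
\[
\mb c_{ij}=\frac{\mb u_{ij}}{1+a_{ij}},\qquad
\nu_{ij}=\frac{1-\theta^2}{(1+a_{ij})(1+a_{ji})},\qquad
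\bar{\mb J}_{ij}=\varepsilon\I+\frac{\mb u_{ij}\mb u_{ij}^T}{1+a_{ij}},
\]
and, writing each link with $i<j$, take
\begin{equation}\label{real}
\mb y_{i,j}=\begin{bmatrix}\mb c_{ij}^T\mb x_i+\mb c_{ji}^T\mb x_j\\ \sqrt\varepsilon\,\mb x_i\\ \sqrt\varepsilon\,\mb x_j\end{bmatrix}+\mb z_{i,j},\qquad
\mb R_{i,j}=\operatorname{diag}(\nu_{ij},1,1,1,1),\qquad
\mb W_i^{-1}=\I-\sum_{k\in\N(i)}\bar{\mb J}_{ik}.
\end{equation}
The last four rows give both coefficient matrices full column rank.

To check the prior, put $\mb E=\operatorname{diag}(1+a_{ij})_{j}\preceq3\I$. Since $\tilde{\mb S}_i\preceq\I$, the Gram matrix is at most $\mb E-(1-\theta)\I\preceq(1-\frac{1-\theta}3)\mb E$. Hence $\sum_j\mb u_{ij}\mb u_{ij}^T/(1+a_{ij})\preceq(1-\frac{1-\theta}3)\I$, and
\[
\I\succeq\mb W_i^{-1}\succeq\Big(\frac{1-\theta}{3}-3\varepsilon\Big)\I=\frac{\I}{6000}.
\]
Also $10^{-3}\le\nu_{ij}\le1$ and $\|\mb c_{ij}\|\le1/2$, so the model is bounded.

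Each of the last four rows in (\ref{real}) involves only one agent. Those on $\mb x_j$ can be absorbed into the incoming message, which replaces its covariance by $\bm\Pi=([\mb C^{(\ell)}_{j\to i}]^{-1}+\varepsilon\I)^{-1}$. With $\omega=\nu_{ij}+\mb c_{ji}^T\bm\Pi\mb c_{ji}$, update (\ref{f2v}) becomes
\begin{equation}\label{explicit}
\mb J^{(\ell)}_{ij}=\varepsilon\I+\frac{\mb c_{ij}\mb c_{ij}^T}{\omega},\qquad
(\mb H_\ell)_{(i,j),(j,k)}=\frac{\mb c_{ij}\mb c_{ji}^T\bm\Pi}{\omega}\quad(k\ne i),
\end{equation}
and the first coordinate of $\mb y_{i,j}$ enters $\mb h^{(\ell)}_{ij}$ with coefficient $\mb c_{ij}/\omega$. If the incoming information matrices equal $\bar{\mb J}$, then
\[
\bm\Pi=\I+\mb u_{ji}\mb u_{ji}^T,\qquad \bm\Pi\mb c_{ji}=\mb u_{ji},\qquad
\omega=\nu_{ij}+\frac{a_{ji}}{1+a_{ji}}=\frac1{1+a_{ij}},
\]
so $\mb c_{ij}/\omega=\mb u_{ij}$ and $\mb J^{(\ell)}_{ij}=\bar{\mb J}_{ij}$. Therefore $\mb J^*=\bar{\mb J}$, and the block of $\mb H$ in (\ref{explicit}) is $\mb u_{ij}\mb u_{ji}^T$.

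Let $\mb U$ be block diagonal with blocks $\mb u_{ij}$, and let $\mb V$ have the blocks $\mb V_{(j,i),(j,k)}=\mb u_{ji}^T$ for $k\ne i$ and zeros elsewhere. Then
\begin{equation}\label{factor}
\mb H=\mb U\mb F\mb V,\qquad \mb V\mb U=\theta\tilde{\mb S},\qquad \mb F\tilde{\mb S}=\Lam^{1/2}\mb F\mb S\Lam^{-1/2},
\end{equation}
where the last identity holds because linked levels are reciprocal. We have proved the following.

\begin{myproperty}\label{P:real}
Every closed circuit defines, through (\ref{real}), a bounded model on the same graph with $\rho(\mb Q)=\theta\rho(\mb F\mb S)$. The prior of agent $i$ depends only on $(\mb S_i,\Lam_i)$. The coefficients, noise covariance and limits $\mb J^*$ of a link depend only on the data of its two ends.
\end{myproperty}

We use four kinds of vertices. Levels are $1$ unless stated otherwise.
\begin{itemize}
\item A \emph{leaf} has one port and $\mb S_i=0$.
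\item A \emph{relay} of gain $s$ has two ports and off-diagonal entry $s$. Condition (\ref{adm}) reads $s^2\le\min\{\lambda_1\lambda_2,(\lambda_1\lambda_2)^{-1}\}$.
\item A \emph{splitter} with weights $(\alpha,\beta)$, where $\alpha^2+\beta^2=1$, has a \emph{trunk} port of level $\lambda$ and two \emph{branch} ports of level $1/\lambda$. The trunk--branch entries are $\alpha$ and $\beta$, and the branch--branch entry is $0$. The Schur complements of $\Lam_i-\mb S_i$ and $\Lam_i^{-1}+\mb S_i$ at the trunk are zero, so (\ref{adm}) holds. The default weights are $(1/\sqrt2,1/\sqrt2)$.
\item A \emph{junction} of sign $\sigma=\pm1$ has three ports of level $2^{\sigma/2}$ and all off-diagonal entries equal to $\sigma/\sqrt2$. Its extreme eigenvalues are $-2^{-\sigma/2}$ and $2^{\sigma/2}$, so (\ref{adm}) holds.
\end{itemize}

\subsection{A reflectionless amplifier}

Call a circuit \emph{nilpotent} if $\mb F\mb S$ is nilpotent. Its \emph{transfer matrix} $\mb T(z)$ is the restriction of $z\mb S(\I-z\mb F\mb S)^{-1}$ to the free ports, and is a symmetric polynomial matrix. A single vertex is nilpotent, with $\mb T=z\mb S_i$.

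Suppose that disjoint nilpotent circuits are joined by new links between their free ports. Write $\mb F=\mb F_0+\mb F'$ for the old and new links, and put $\mb G_0=z\mb S(\I-z\mb F_0\mb S)^{-1}$. Then
\begin{equation}\label{glue}
\I-z\mb F\mb S=(\I-\mb F'\mb G_0)(\I-z\mb F_0\mb S).
\end{equation}
Let $\mb T_0$ be the block diagonal matrix of the old transfer matrices, extended by zero to all ports. Since $\mb F'$ is supported on the formerly free ports, (\ref{glue}) gives
\begin{equation}\label{det}
\det(\I-z\mb F\mb S)=\det(\I-\mb F'\mb T_0),
\end{equation}
and the new transfer matrix is a restriction of $\sum_{k\ge0}\mb T_0(\mb F'\mb T_0)^k$. This is a sum over \emph{signal paths}, which alternate between nonzero entries of $\mb T_0$ and new links. If signal paths have bounded length, then (\ref{det}) equals $1$ and the new circuit is nilpotent.

A \emph{line} of gain $g(z)$ is a connected nilpotent circuit with two free ports of level $1$ and $\mb T=\left[\begin{smallmatrix}0&g\\ g&0\end{smallmatrix}\right]$. Lines in series form a line, and their gains multiply. We now build, in three steps, a line whose gain exceeds $1$ in modulus at a point of the disc $|z|<\theta$.

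\emph{Cells.} A cell of sign $\sigma$ consists of a splitter with trunk level $2^{\sigma/2}$, two relays of gain $1$, and a junction of sign $\sigma$. Each branch of the splitter is joined through a relay to a port of the junction. Each relay has level $2^{\sigma/2}$ toward the splitter and $2^{-\sigma/2}$ toward the junction. The free trunk is the \emph{front} of the cell, and the third junction port is its \emph{rear}; both have level $2^{\sigma/2}$. There are two signal paths from front to rear, two from front to front, and none from rear to rear. No path can turn around at the splitter. The cell is therefore nilpotent, with
\[
\mb T=\sigma\begin{bmatrix}z^5/\sqrt2&z^3\\ z^3&0\end{bmatrix}.
\]

\emph{Mirrors.} A mirror of sign $\sigma$ starts with a relay of gain $2^{-1/4}$ and levels $1$ and $2^{-\sigma/2}$. The second port leads to the front of a chain of eight cells with signs $\sigma,-\sigma,\sigma,\dots$, each rear joined to the next front. The alternation makes linked levels reciprocal. We delete the last rear port, which preserves (\ref{adm}). A signal can turn around only while it moves away from the free port, so it turns at most once. The mirror is thus nilpotent, has $33$ vertices, and has the scalar transfer function
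\[
m_\sigma(z)=\frac{z^2}{\sqrt2}\sum_{k=0}^7z^{6k}\,\frac{(-1)^k\sigma z^5}{\sqrt2}=\frac{\sigma z^7}2\sum_{k=0}^7(-z^6)^k .
\]

\emph{The amplifier.} Take two \emph{inner} splitters and join their trunks to mirrors of signs $+$ and $-$. Take two \emph{outer} splitters with free trunks and with weights $(1/\sqrt2,1/\sqrt2)$ and $(1/\sqrt2,-1/\sqrt2)$. Join their first branches to the branches of the inner splitter of sign $+$, and their second branches to those of the other inner splitter. A signal entering at a free port visits one mirror and then leaves. So the circuit is nilpotent, and
\[
\mb T_{ab}=\frac{z^4}4\big(m_+(z)+(-1)^{a+b}m_-(z)\big),\qquad a,b\in\{1,2\}.
\]
The diagonal entries cancel because $m_-=-m_+$. This proves the first part of the next property. A \emph{ring} is the closed circuit obtained by joining the two free ports of a line, when they lie at distinct nonadjacent vertices.

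\begin{myproperty}\label{P:amp}
Amplifiers and rings have the following properties.
\end{myproperty}

\noindent P \ref{P:amp}.1: The amplifier is a line with $70$ vertices and gain $t(z)=\frac14z^{11}\sum_{k=0}^7(-z^6)^k$.

\smallskip
\noindent P \ref{P:amp}.2: For $r>0$, $\bar t(r)\triangleq\max_{|z|\le r}|t(z)|=|t(\ii r)|=\frac14\sum_{k=0}^7r^{11+6k}$. In particular, $\bar t(1)=2$ and $\bar t(0.98)>1.047$.

\smallskip
\noindent P \ref{P:amp}.3: For the ring made from a line of gain $g$, we have $\rho(\mb Q)=0$ if $g\equiv0$. Otherwise $\rho(\mb Q)=\theta/\min\{|z|:g(z)=1\}$.

\smallskip
\noindent P \ref{P:amp}.4: Fix $0<r_0<r_1\le1$, and let $L$ be sufficiently large. Let $g=q\,t^L$, where $q$ is a polynomial with $|q|\le2$ on the unit disc. If $|g(z_0)|\ge1$ for some $|z_0|\le r_0$, then the ring with gain $g$ has $\rho(\mb Q)\ge\theta/r_1$. For $r_0=0.98$ and $r_1=0.985$, this gives $\rho(\mb Q)\ge1.01$.

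\begin{proof}
All terms of $t(\ii r)$ have the same phase, and the arithmetic--geometric mean inequality gives $\bar t(r)\ge2r^{32}$. This is P \ref{P:amp}.2. For a ring, (\ref{det}) equals $(1-g(z))^2$, so P \ref{P:amp}.3 follows from Property~\ref{P:real}.

For P \ref{P:amp}.4, suppose that $g\ne1$ on $|z|<r_1$. Then $\phi=\log(1-g)$, with $\phi(0)=0$, is analytic there. It vanishes to order at least $L$ at $0$, and $\operatorname{Re}\phi\le\log(1+2^{L+1})\le2L$. By Carath\'eodory's inequality, its $k$th Taylor coefficient has modulus at most $4Lr_1^{-k}$. Thus
\[
|\phi(z_0)|\le\frac{4L(r_0/r_1)^L}{1-r_0/r_1}<\log2
\]
for large $L$. This gives $|g(z_0)|=|e^{\phi(z_0)}-1|<1$, a contradiction.
\end{proof}

\subsection{Transient error}

A chain of amplifiers has no feedback, so its spectral radius is zero, yet a signal grows exponentially along it. The growth survives in the time-varying recursion if the signal is delayed until the information matrices have nearly converged.

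\begin{mytheorem}\label{thm:transient}
For all sufficiently large $M$, the following hold for bounded models with $M$ agents.
\begin{enumerate}
\item[(a)] There are a model with $\rho(\mb Q)=0$, an agent $o$ and an iteration $\ell\le M$ such that, for every initialization,
\[
\mathbb E\big\|\bm\mu_o^{(\ell)}-\hat{\mb x}_o\big\|^2\ge e^{cM},
\]
where $\mb y$ is drawn from the model. The matrices of the model belong to a finite list independent of $M$.
\item[(b)] If $\rho(\mb Q)\le\rho_0<1$, then $\sup_{\ell\ge1}\|\bm\mu^{(\ell)}-\hat{\mb x}\|\le e^{C_0M}(\|\mb y\|+\|\mb h^{(0)}\|)$, where $C_0$ depends only on $\rho_0$.
\item[(c)] There are two models, with $\rho(\mb Q)=0$ and $\rho(\mb Q)\ge1.01$, that differ only in one prior covariance and one coefficient matrix, each by at most $e^{-cM}$.
\end{enumerate}
\end{mytheorem}

\begin{proof}
(a) Put $n=\lfloor(M-\sqrt M)/70\rfloor$ and $D=M-70n-2=\sqrt M+O(1)$. Join in series a leaf $0$, relays $1,\dots,D$ of gain $1$, $n$ amplifiers, and a leaf $o$. Let $D+1$ be the first vertex of the first amplifier. The circuit is nilpotent, so $\rho(\mb Q)=0$. It uses finitely many pairs $(\mb S_i,\Lam_i)$, which gives the finite list.

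Condition on the initialization, and let $y_0$ be the first coordinate of $\mb y_{0,1}$. The vector $\mb h^{(\ell)}$ is affine in $\mb y$. For $1\le m\le D+1$, induction on $m$ using (\ref{explicit}) shows that
\[
\mb J^{(\ell)}_{m,m-1}=\mb J^*_{m,m-1},\qquad
\partial\mb h^{(\ell)}_{m,m-1}/\partial y_0=(-\theta)^{m-1}\mb u_{m,m-1}\qquad(\ell\ge m),
\]
and that this derivative is zero for $\ell<m$. The induction starts because the message leaving leaf $0$ is constant. It continues because $\mb u_{m,m+1}^T\mb u_{m,m-1}=\theta$ at each relay.

Now restrict all vectors and matrices to the ports of the amplifiers and of the leaf $o$. These vertices form a circuit with one free port $p=(D+1,D)$, and (\ref{factor}) remains valid. Every message in this set, except the one at $p$, is computed from messages in the set. Hence $\mb w^{(k)}=(-\theta)^{-D}\partial\mb h^{(D+k)}/\partial y_0$ satisfies
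\[
\mb w^{(0)}=\mb0,\qquad \mb w^{(k)}=-\mb H_{D+k}\mb w^{(k-1)}+\mb U\mb e_p ,
\]
where $\mb e_p$ is the coordinate vector of $p$. Let $\bar{\mb w}^{(k)}=\sum_{j<k}(-\mb H)^j\mb U\mb e_p$ be the solution with $\mb H$ in place of $\mb H_{D+k}$.

Define $r_*<0.98$ by $\bar t(r_*)=1$, and put $\gamma=\theta/r_*>1$. Apply (\ref{glue}) with the amplifiers and the leaf as the pieces:
\[
(\I-z\mb F\mb S)^{-1}=(\I-z\mb F_0\mb S)^{-1}\Big[\I+\sum_{j=0}^{n}(\mb F'\mb T_0)^j\mb F'\mb G_0\Big].
\]
On $|z|=r_*$ we have $\|\mb F'\mb T_0\|\le|t(z)|\le1$, so this matrix has norm at most $Cn$. Cauchy's estimate gives $\|(\mb F\mb S)^k\|\le Cnr_*^{-k}$. By (\ref{factor}), it follows that $\|\mb H^k\|\le Cn\gamma^k$ and $\|\bar{\mb w}^{(k)}\|\le Cn\gamma^k$. Moreover,
\[
\mb w^{(k)}-\bar{\mb w}^{(k)}=-\sum_{j=1}^k(-\mb H)^{k-j}(\mb H_{D+j}-\mb H)\mb w^{(j-1)}.
\]
By Property~\ref{P:rate}, the right side has norm at most $Cn\tau^D\gamma^k\max_{j<k}\gamma^{-j}\|\mb w^{(j)}\|$. For large $M$ we have $Cn\tau^D\le1/2$, and induction bounds the maximum by $Cn$. Therefore
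\begin{equation}\label{close}
\|\mb w^{(k)}-\bar{\mb w}^{(k)}\|\le Cn^2\tau^D\gamma^k\qquad\text{for all }k.
\end{equation}

Write $t(z)^n=\sum_{k=11n}^{53n}t_{n,k}z^k$. Since $|t(\ii r_*)|^n=1$, some $k$ in this range has $|t_{n,k}|r_*^k\ge1/(43n)$. At the port of leaf $o$, (\ref{factor}) gives
\[
\bar{\mb w}_o^{(k+1)}-\bar{\mb w}_o^{(k)}=(-\theta)^kt_{n,k}\mb u_o,\qquad\|\mb u_o\|=\sqrt\theta .
\]
So $\|\bar{\mb w}_o^{(k')}\|\ge c\gamma^k/n$ for some $k'\in\{k,k+1\}$ that does not depend on the initialization. Since $n^3\tau^D\to0$, (\ref{close}) gives a bound of the same form for $\mb w_o^{(k')}$. At $\ell=D+k'\le M$, Property~\ref{P:rate} now yields
\[
\|\partial\bm\mu_o^{(\ell)}/\partial y_0\|\ge c\,\theta^D\gamma^{11n}/n\ge e^{cM},
\]
whereas $\|\partial\hat{\mb x}/\partial y_0\|\le C$. The error is affine in $\mb y$, and $\operatorname{Cov}(\mb y)\succeq\mb R\succeq10^{-4}\I$. Its mean square is therefore at least $10^{-4}$ times the squared norm of its derivative in $y_0$. This proves (a).

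(b) The matrix $\mb H$ has order at most $6M$. Write its Schur form as a diagonal matrix of norm at most $\rho_0$ plus a strictly triangular matrix of norm at most $C$. A product with $6M$ strictly triangular factors vanishes, so
\[
\Gamma\triangleq\sum_{k\ge0}\|\mb H^k\|\le\sum_{j<6M}C^j\sum_{k\ge j}\binom kj\rho_0^{k-j}=\sum_{j<6M}\frac{C^j}{(1-\rho_0)^{j+1}}=e^{O(M)}.
\]
By Property~\ref{P:rate}, there is $\ell_0=O(M)$ such that $\|\mb H_\ell-\mb H\|\le1/(2\Gamma)$ for $\ell>\ell_0$. Up to time $\ell_0$, (\ref{hrec}) gives $\|\mb h^{(\ell)}\|\le e^{O(M)}(\|\mb y\|+\|\mb h^{(0)}\|)$. Afterwards, treat $\mb K_\ell\mb y-(\mb H_\ell-\mb H)\mb h^{(\ell-1)}$ as an input to the recursion with matrix $\mb H$. The maximum $Z$ of $\|\mb h^{(\ell)}\|$ over any finite interval starting at $\ell_0$ then satisfies $Z\le\Gamma\|\mb h^{(\ell_0)}\|+C\Gamma\|\mb y\|+Z/2$. This proves (b), since $\|\bm\mu^{(\ell)}\|\le C\|\mb h^{(\ell)}\|$ and $\|\hat{\mb x}\|\le C\|\mb y\|$.

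(c) Write $M=70L+d$ with $1\le d\le70$. Form a ring from $L$ amplifiers, $d-1$ relays of gain $1$ and one relay of gain $s$, so that $g=sz^dt^L$. For $s=0$, P \ref{P:amp}.3 gives $\rho(\mb Q)=0$. For $s=1.04^{-L}$ and large $L$ we have $|g(0.98\ii)|\ge1$, and P \ref{P:amp}.4 gives $\rho(\mb Q)\ge1.01$. At the last relay choose the Gram vectors $\sqrt\theta(1,0)^T$ and $\sqrt\theta(s,\sqrt{1-s^2})^T$. Then only one prior and one coefficient matrix in (\ref{real}) depend on $s$, and both change by $O(s)$.
\end{proof}

\subsection{Cost of distributed verification}

Part (c) shows that convergence can depend on an exponentially small quantity. We now let two halves of a network, simulated by Alice and Bob, encode such a quantity using only finitely many kinds of vertices.

\emph{Ladders.} Let $\pi$ be a permutation of $\{1,\dots,n\}$ and let $\mb s\in\{\pm1\}^n$. Take splitters $X_1,\dots,X_n$ with default weights and $Y_1,\dots,Y_n$ with weights $(\sqrt{1/8},\sqrt{7/8})$. Join the first branch of $X_k$ to the trunk of $X_{k+1}$, or to a leaf if $k=n$, and do the same for the $Y_k$. Join the second branch of $X_{\pi(j)}$ to the second branch of $Y_j$ through a relay of gain $s_j$. The trunks of $X_1$ and $Y_1$ stay free. A signal moves out along one chain, crosses at most one relay, and returns along the other chain. So the ladder is a line, with gain
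\begin{equation}\label{ladder}
g_{\pi,\mb s}(z)=\sqrt7\,z\sum_{j=1}^ns_j2^{-j}\big(z/\sqrt2\big)^{j+\pi(j)} .
\end{equation}
On the unit disc, $|g_{\pi,\mb s}|\le\sqrt7/2$.

\emph{Small diameter.} In the two rings below, every vertex is within bounded distance, on its own side, of a relay of gain $\pm1$. Give each such relay a third port of level $1$, with zero row and column in $\mb S_i$. Condition (\ref{adm}) still holds, because $\mb S_i+\Lam_i^{-1}$ had rank one. On each side, attach the new ports to the bottom branches of a balanced binary tree of splitters, and close its root trunk with a leaf. The diameter becomes $O(\log M)$.

This does not change $\rho(\mb Q)$. Indeed, regarding each new port as a separate leaf leaves $\mb F$ and $\mb S$ unchanged and detaches the trees, which are nilpotent. Both rings have $\Theta(n)$ vertices. By adding leaves to Alice's tree, and at most one relay above its root, we obtain exactly $M$ agents for any large $M$, with $n=\Theta(M)$.

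In both rings, the vertex labels and the kinds of ports at the links between the sides are fixed. By Property~\ref{P:real}, the local inputs on each side thus depend only on that player's data.

\emph{Tests with advice.} Give Alice a permutation $\pi$ and Bob a permutation $\pi'$, and let all $s_j=1$. Place their two ladders in parallel between the branches of a default splitter and those of a splitter with weights $(1/\sqrt2,-1/\sqrt2)$. Append $L$ amplifiers and close the ring. Its gain is
\[
g=q\,t^L,\qquad q=\tfrac12z^2\,(g_{\pi,\mb 1}-g_{\pi',\mb 1}),
\]
and $|q|\le2$ on the unit disc. Bob simulates his ladder and his tree, and Alice simulates the rest. Two links join the sides.

If $\pi=\pi'$, then $g\equiv0$ and $\rho(\mb Q)=0$. Otherwise, for some $m\le2n$ the sets $\{j:j+\pi(j)=m\}$ and $\{j:j+\pi'(j)=m\}$ differ. The sums of $2^{-j}$ over these sets then differ by at least $2^{-n}$. By (\ref{ladder}), $q$ has a coefficient of modulus at least $4^{-n}$, and its degree is at most $d=2n+3$.

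By P \ref{P:amp}.2 and continuity, there is a fixed closed disc $\Delta\subset\{|z|\le0.98\}$, of radius $\delta>0$, on which $|t|\ge1.04$. Expanding $q$ about the center of $\Delta$ and using Cauchy's estimate, we get
\[
4^{-n}\le\max_{|z|=1}|q(z)|\le(d+1)(2/\delta)^d\max_{\Delta}|q| .
\]
Take $L$ to be a sufficiently large constant multiple of $n$. Then $|g|\ge1$ somewhere on $\Delta$, and P \ref{P:amp}.4 gives $\rho(\mb Q)\ge1.01$.

Consider a test with advice that accepts when $\rho(\mb Q)=0$ and rejects when $\rho(\mb Q)\ge1.01$. For each $\pi$, fix advice on which the model $(\pi,\pi)$ is accepted, and record the $4B$ bits sent between the sides. Suppose that $\pi\ne\pi'$ have the same record. On the model $(\pi,\pi')$, give Alice's agents their advice for $\pi$ and Bob's agents their advice for $\pi'$. By induction on the rounds, each side repeats its accepting run. The test then accepts a model with $\rho(\mb Q)\ge1.01$, a contradiction. Hence
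\begin{equation}\label{lb1}
2^{4B}\ge n!\,.
\end{equation}

\emph{Randomized tests.} Equality can be tested cheaply with random bits, so we need a second ring. For $\pi(j)=n+1-j$, the gain (\ref{ladder}) is $\sqrt7z(z/\sqrt2)^{n+1}\sum_js_j2^{-j}$. A suitable choice of signs brings the sum within $2^{-n}$ of any given number in $[-1,1]$.

Give Alice $\bm\xi\in[-1,1]^8$ and Bob $\bm\zeta\in[-1,1]^8$. Each player rounds the eight coordinates in this way, obtaining $\bm\xi'$ and $\bm\zeta'$, and builds eight ladders. Put the two ladders of each coordinate in series. Place the eight resulting lines in parallel between two complete binary trees, each with three layers of default splitters. Append $L$ amplifiers and close the ring. Its gain is
\[
g(z)=\langle\bm\xi',\bm\zeta'\rangle\,\psi(z),\qquad \psi(z)=7\cdot2^{-n-4}z^{2n+10}t(z)^L ,
\]
which has the form required in P \ref{P:amp}.4. Bob simulates his ladders and his tree, and sixteen links join the sides.

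By P \ref{P:amp}.2, $\bar\psi(r)=\max_{|z|\le r}|\psi(z)|=|\psi(\ii r)|$ is a polynomial in $r$ with nonnegative coefficients. Choose the least $L$ with $\bar\psi(\theta)\ge2^{3n/4}$. Since $1<\bar t(\theta)<2$, we have $L=\Theta(n)$ and $\bar\psi(\theta)\le2^{1+3n/4}$. The degree of $\bar\psi$ is $O(n)$, so for a small absolute constant $\eta>0$,
\[
\bar\psi(\theta(1+\eta))\le2^{1+7n/8},\qquad\bar\psi(\theta(1-\eta))\ge2^{5n/8}.
\]
Rounding changes the inner product by at most $16\cdot2^{-n}$. For large $n$ we therefore have two cases.
\begin{itemize}
\item If $\langle\bm\xi,\bm\zeta\rangle\in I_0=[0,2^{-n}]$, then $|g|<1$ on $|z|\le\theta(1+\eta)$. By P \ref{P:amp}.3, $\rho(\mb Q)\le1-\eta/2$.
\item If $\langle\bm\xi,\bm\zeta\rangle\in I_1=[2^{-n/2},2^{1-n/2}]$, then $|g(\ii\theta(1-\eta))|\ge1$. By P \ref{P:amp}.4 with $r_1=\theta(1-\eta/2)$, $\rho(\mb Q)\ge1+\eta/2$.
\end{itemize}

To see that these cases are hard to distinguish, let $\bm\xi$ and $\bm\zeta$ be independent and uniform on $[-1,1]^8$. For measurable subsets $\mathcal X$ and $\mathcal Y$ of this cube, the Cauchy--Schwarz inequality and Plancherel's theorem in $\mathbb R^8$ give, for real $w\neq0$,
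\[
\Big|\mathbb E\big[1_{\mathcal X}(\bm\xi)1_{\mathcal Y}(\bm\zeta)e^{\ii w\langle\bm\xi,\bm\zeta\rangle}\big]\Big|
\le2^{-16}\Big(\frac{2\pi}{|w|}\Big)^4\|1_{\mathcal X}\|_2\|1_{\mathcal Y}\|_2\le\frac{C}{w^4}.
\]
The left side is also at most $1$. By Fourier inversion, the measure
\[
I\mapsto\Pr\{\bm\xi\in\mathcal X,\ \bm\zeta\in\mathcal Y,\ \langle\bm\xi,\bm\zeta\rangle\in I\}
\]
has a density $f_{\mathcal X,\mathcal Y}$ that is bounded and Lipschitz, with absolute constants. Let $f$ be this density when both sets are the whole cube. Its Fourier transform is the eighth power of a real function, so $f(0)>0$. Consequently, for both $I=I_0$ and $I=I_1$,
\begin{equation}\label{rect}
\Pr\big\{\bm\xi\in\mathcal X,\ \bm\zeta\in\mathcal Y\ \big|\ \langle\bm\xi,\bm\zeta\rangle\in I\big\}=\frac{f_{\mathcal X,\mathcal Y}(0)}{f(0)}+O(2^{-n/2}),
\end{equation}
uniformly in $\mathcal X$ and $\mathcal Y$.

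Fix the random bits of a test. The inputs that are accepted with a given record of the $32B$ bits sent between the sides form a product set $\mathcal X\times\mathcal Y$. Sum (\ref{rect}) over the records, and then average over the random bits. If the acceptance probabilities in the two cases differ by at least $1/3$, we obtain
\begin{equation}\label{lb2}
1/3\le C\,2^{32B-n/2}.
\end{equation}

\emph{Upper bound.} If the matrices of a bounded model come from a fixed finite list, the model is described by $O(M)$ items of $O(\log M)$ bits, one for each agent and each link. Pipelined broadcast delivers all items to every agent in $O(M)$ rounds, with messages of $O(\log M)$ bits. Each agent can then evaluate the condition alone.

Both rings use finitely many pairs $(\mb S_i,\Lam_i)$. Combining the upper bound with (\ref{lb1}), (\ref{lb2}) and $n=\Theta(M)$, we obtain the following theorem.

\begin{mytheorem}\label{thm:verify}
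There are a finite list of matrices and constants $C,c>0$ with the following properties. Consider the bounded models with $M$ agents and diameter at most $C\log M$ whose matrices belong to the list.
\begin{enumerate}
\item[(a)] Every deterministic test, with or without advice, that accepts all such models with $\rho(\mb Q)=0$ and none with $\rho(\mb Q)\ge1.01$ has cost $\Omega(M\log M)$.
\item[(b)] Every randomized test, even with shared random bits, that accepts with probability at least $2/3$ when $\rho(\mb Q)\le1-c$ and at most $1/3$ when $\rho(\mb Q)\ge1+c$ has cost $\Omega(M)$.
\item[(c)] A deterministic test of cost $O(M\log M)$ decides whether $\rho(\mb Q)<1$.
\end{enumerate}
\end{mytheorem}

Thus, with messages of $\Theta(\log M)$ bits, deterministic verification takes $\Theta(M)$ rounds although the diameter is logarithmic. Part (a) also limits every refinement of the local conditions in \cite{Verify,Marelli}: a sufficient condition for $\rho(\mb Q)<1$ that can be checked or certified at cost $o(M\log M)$ must miss some models with $\rho(\mb Q)=0$. Dimension two and degree three are the smallest values for which such a bound can hold. With scalar variables, or with degrees at most two, the condition is always satisfied \cite{MVR,Journal}, and no communication is needed.

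\section{Conclusion}

We have examined how far the condition $\rho(\mb Q)<1$ for pairwise linear Gaussian models can be strengthened. Even $\rho(\mb Q)=0$ allows a transient error exponential in the number of agents, and an exponentially small stability margin, on well-conditioned networks of degree three. Certifying the condition costs, up to a constant factor, as much as distributing the entire model. These are worst-case asymptotic results for synchronous, undamped BP, and we have not optimized the constants. For randomized tests, a factor of $\log M$ remains between the lower and upper bounds.

\end{document}
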